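# Asymmetry tests for bifurcating autoregressive processes with missing data and unobserved types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetry tests for bifurcating autoregressive processes (BAR) use the type, even or odd, of every cell. We study what can be tested when the genealogy and the measurements are recorded but the types are not. The observed cells form a two-type Galton-Watson process. For the equality of the reproduction means, of the autoregressive coefficients and of the fixed points, we give a necessary and sufficient condition for a sequence of Gaussian alternatives to be detectable, and Wald tests that attain it. Missing data turn out to help. In a complete tree of $N$ cells, a difference of intercepts is detectable only above $N^{-1/8}$, and not at all if the noise law is unspecified. Type-dependent losses bring this threshold down to $N^{-1/4}$ or $N^{-1/2}$.

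## 1. Introduction

A bifurcating autoregressive process (BAR) describes the inheritance of a quantitative characteristic along a cell lineage. The model goes back to Cowan and Staudte (1986), and its asymmetric version to Guyon (2007). The ancestor is cell $1$, cell $k$ has an *even* daughter $2k$ and an *odd* daughter $2k+1$, and
$$X_{2k}=a+bX_k+\varepsilon_{2k},\qquad X_{2k+1}=c+dX_k+\varepsilon_{2k+1}.\tag{1}$$
De Saporta, Gégout-Petit and Marsalle (2012) let the observed cells form a two-type Galton-Watson (GW) process. They test the equality of the two reproduction means, of the pairs $(a,b)$ and $(c,d)$, and of the fixed points $a/(1-b)$ and $c/(1-d)$. Their tests require knowing which daughter is which, as do those of Delmas and Marsalle (2010), de Saporta et al. (2014) and Bitseki Penda and Olivier (2017). We ask what remains of the three testing problems when the types are not recorded.

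The problems then become coupled, because each asymmetry acts as a noisy label for the others. Let $N$ be the order of the number of observed cells and $q$ that of the probability of losing a daughter. We define below a vector $\boldsymbol\eta$, which measures how the GW law changes when the two types are swapped, and a number $\lambda$, which measures the tendency of an only daughter to have her mother's type. For Gaussian noise and $b=d$, a special case of our results is that $a\ne c$ is detectable if and only if
$$|a-c|\gg\min\Big\{\Big(\frac{q}{\|\boldsymbol\eta\|^2N}\Big)^{1/2},\ \Big(\frac{q}{\lambda^2N}\Big)^{1/4},\ N^{-1/8}\Big\}.\tag{2}$$
The last term must be deleted if the null hypothesis leaves the noise law unspecified. We obtain such a criterion for each of the three hypotheses, with all parameters allowed to vary with the sample size. The criteria determine orders of magnitude, not optimal constants.

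The closest earlier work concerns independent unordered pairs; see Hinkley (1973), Dumitrescu and Khmaladze (2019) and Chen et al. (2021). The last paper finds the rate $N^{-1/8}$ for Gaussian pairs with unknown correlation, which corresponds to $q=b=d=0$ here. Hicks et al. (2019) analyse variability in unordered lineage trees. Azaïs and Henry (2021) and Dragomir et al. (2022) study other branching models with hidden types. To our knowledge, detection thresholds for an unlabelled BAR with missing data have not been considered.

Several of the ideas we use are known in other settings. Invariant moments govern estimation rates under a hidden group action (Bandeira et al., 2020). Unequal weights restore the parametric rate in a two-point mixture (Dwivedi et al., 2020). The preprint arXiv:2612.36614 observes, for two coupled particles, that unequal losses can restore detectability. Our martingale arguments follow Bercu et al. (2009) and de Saporta et al. (2011).

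Section 2 fixes notation. Section 3 gives the model, the estimators and a likelihood bound. Section 4 treats the lineage and Section 5 the characteristic. Section 6 applies the results to particular lineages.

## 2. Notation

Write $\mathbb G_n=\{2^n,\dots,2^{n+1}-1\}$ and $\mathbb T_n=\mathbb G_0\cup\dots\cup\mathbb G_n$. Even cells have type $0$ and sign $s_k=1$. Odd cells have type $1$ and sign $s_k=-1$. Let $\delta_k$ be the indicator that $k$ is observed, and let $\mathbb G_n^*,\mathbb T_n^*$ be the sets of observed cells. The extinction event is $\mathcal E$ and its complement is $\overline{\mathcal E}$.

The data form the *unlabelled tree* $\mathcal U_n$. This is $\mathbb T_n^*$ with the marks $X_k$, up to isomorphism of rooted marked trees.

An observed cell has $\nu_k=\delta_{2k}+\delta_{2k+1}$ observed daughters. It is *complete* if $\nu_k=2$ and *incomplete* otherwise. Its *chain* consists of itself and its successive only daughters, down to and including the first cell with $\nu\ne1$. The *block* of a complete cell $k$ consists of the value $X_k$ and the chains of its two daughters, with the values of $X$ and $\nu$ along them. The cells of the block are those of the two chains.

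## 3. Unlabelled trees

### 3.1. Model and assumptions

Fix $K\ge2$. We denote by $\Theta_K$ the set of parameters $\theta$, noise law included, that satisfy the following assumptions.

**(AO)** One has $\delta_1=\delta_2=\delta_3=1$, and descendants of missing cells are missing. Observed cells $k\ge2$ reproduce independently, with $(\delta_{2k},\delta_{2k+1})=(j_0,j_1)$ having probability $p^{(i)}(j_0,j_1)$ if $k$ has type $i$. Let $q$ be the largest of the six probabilities with $(j_0,j_1)\neq(1,1)$. All six are at least $q/K$, and $p^{(i)}(1,1)\ge1/K$. The dominant eigenvalue $\pi$ of the mean matrix $\mathbf P$ is at least $1+1/K$.

**(AN)** The pairs $(\varepsilon_{2k},\varepsilon_{2k+1})$ are independent and identically distributed. Their law is centred and exchangeable, has a density bounded by $K$, and satisfies $\mathbb E e^{|\varepsilon_2|/K}\le K$.

**(AP)** $X_1$ is deterministic, $|X_1|,|a|,|c|\le K$, and $|b|,|d|\le1-1/K$.

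**(AI)** The sequences $(\delta_k)$ and $(\varepsilon_k)$ are independent.

The complete tree is the case $q=0$, in which ratios with a positive power of $q$ in the denominator are read as $0$. We call $\theta$ *Gaussian* if its noise is. Constants $C$ and $K'$ are uniform over $\Theta_K$.

Put
$$\bar b=\frac{b+d}2,\quad\mu=\frac{a+c}{2-b-d},\quad\beta=\frac{b-d}2,\quad\gamma=\frac{a-c}2+\beta\mu .$$
For a daughter $l$ of $k$, equation (1) becomes
$$X_l=g_1(X_k)+s_lh(X_k)+\varepsilon_l,\qquad g_1(x)=\mu+\bar b(x-\mu),\quad h(x)=\gamma+\beta(x-\mu).\tag{3}$$

For the lineage, define $\bar p_0,\bar p_1,\eta_0,\eta_1,\tau,\lambda$ by requiring that, for a cell of type $i$ and sign $s$,
$$\mathbb P(\nu=j)=\bar p_j+s\eta_j/2\quad(j=0,1),\qquad p^{(i)}(1,0)-p^{(i)}(0,1)=\tau+s\lambda .$$
These are affine coordinates for $(p^{(0)},p^{(1)})$. Set $\boldsymbol\eta=(\eta_0,\eta_1,\tau)$. Swapping the two types changes the sign of $(\gamma,\beta,\boldsymbol\eta)$ and fixes all other coordinates.

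The reproduction means of types $0$ and $1$ differ by $m=-(2\eta_0+\eta_1)$. The fixed points differ by $\gamma/(1-b)+\gamma/(1-d)$. The three null hypotheses are therefore
$$\mathbf H_0^{GW}:m=0,\qquad \mathbf H_0^f:\gamma=0,\qquad \mathbf H_0^c:\gamma=\beta=0 .$$

The parameter may depend on $n$, and we usually omit this index. Limits in law and in probability are taken conditionally on $\overline{\mathcal E}$.

A sequence $(\theta_n)$ in $\Theta_K$ is *detectable* against $\mathbf H_0$ if there are tests based on $\mathcal U_n$ whose rejection probability tends to $1$ under $(\theta_n)$, and to $0$ under every null sequence contained in some $\Theta_{K'}$. It is detectable *in the Gaussian model* if the second requirement is imposed only for Gaussian null sequences.

### 3.2. Estimation

Reveal the blocks in increasing order of $k$. The earlier blocks tell whether $k$ is complete and, if so, give $X_k$. A complete cell has one daughter of each type, whatever her own type. Hence, *given the earlier blocks, the law of the block of $k$ depends only on $X_k$*. We write $\mathbb E_x$ for expectation under this law when $X_k=x$. By (AI) and Minkowski's inequality, for each $e\ge0$,
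$$\mathbb E\sum_{k\in\mathbb T_n^*}(1+|X_k|)^e\le C_e\pi^n.\tag{4}$$

Let $\mathbb D_n$ be the set of complete cells of $\mathbb T_{n-3}$, and let $M_n=|\mathbb D_n|$. Call $(\theta_n)$ *convergent* if its real parameters converge, the ratios of the six probabilities to $q$ converge, and the noise laws converge weakly. The limit then lies in $\Theta_K$, and all noise moments converge. Every sequence has a convergent subsequence, so it suffices to prove our limit statements for convergent sequences.

**Lemma 3.1.** *Let $(\theta_n)$ be convergent. There is a linear form $L$ on polynomials, positive on nonzero nonnegative polynomials, for which the following hold. Here $F_k$ is a function of the block of $k$ that may depend on $n$.*

*(i) $\mathbb P(\overline{\mathcal E})\ge1/C$ and $\mathbb P(\mathcal E,\ \mathbb G_n^*\ne\emptyset)\to0$. Both $M_n/\pi^n$ and its inverse are bounded in probability.*

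*(ii) Suppose that $\mathbb E_xF_k$ is a polynomial of bounded degree converging to $g$, and that $\mathbb E_xF_k^2\le o(\pi^n)(1+|x|)^C$. Then $M_n^{-1}\sum_{\mathbb D_n}F_k\to L(g)$ in probability.*

*(iii) Suppose that $\mathbb E_xF_k=0$ and that $F_k^2$ satisfies the assumptions of (ii), with limit $g$. Then $M_n^{-1/2}\sum_{\mathbb D_n}F_k\to\mathcal N(0,L(g))$ in law.*

*Proof.* Let $\mathbf S_\ell$ collect the sums of $X_k^e$ over the cells of each type in $\mathbb G_\ell^*$, for $e$ up to a fixed degree. For $\ell\ge1$, the conditional mean of $\mathbf S_{\ell+1}$ is $\mathbf B\mathbf S_\ell$. The matrix $\mathbf B$ is block triangular, with diagonal blocks $(\mathbf P\operatorname{diag}(b^e,d^e))^t$. Thus $\pi$ is its simple, strictly dominant eigenvalue. By compactness, $(\mathbf B/\pi)^j$ converges to a rank-one projector at a uniform geometric rate.

By (4), $\mathbb E\|\mathbf S_{\ell+1}-\mathbf B\mathbf S_\ell\|^2\le C\pi^\ell$. So $\pi^{-\ell}\mathbf S_\ell$ converges in $L^2$, at a uniform geometric rate, to $W$ times an eigenvector, where $W$ is the limit of $W_\ell=\pi^{-\ell}|\mathbb G_\ell^*|$. A cell of type $i$ is complete with probability $p^{(i)}(1,1)$, independently of the past. Summing over generations gives, for each polynomial $g$,
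$$\Big\|\pi^{-n}\sum_{k\in\mathbb D_n}g(X_k)-\alpha_\theta WL_\theta(g)\Big\|_2\le C_g\varrho^n,\qquad\varrho<1.\tag{5}$$
Here $L_\theta(1)=1$, and $\alpha_\theta>0$ and $L_\theta(g)$ are continuous in $\theta$. Let $L$ correspond to the limit parameter. Taking expectations in (5) and using (AI) gives $L(g)\ge\inf_y\mathbb Eg(y+\varepsilon_2)$. This is positive for nonzero $g\ge0$, since the noise has a density.

We next show that, uniformly over $\Theta_K$,
$$\mathbb P(\mathbb G_n^*\ne\emptyset,\ W\le\epsilon)\to0\qquad(n\to\infty,\ \epsilon\to0).\tag{6}$$
Given generation $\ell$, the variable $\pi^\ell W$ is a sum of $|\mathbb G_\ell^*|$ independent terms with means at least $1/C$ and variances at most $C$. By Chebyshev's inequality, it is smaller than $1/(2C)$ with conditional probability $O(1/|\mathbb G_\ell^*|)$.

Fix $A$ and start from any nonempty generation. A run of complete divisions makes the population a large multiple of $A$. Doob's inequality for the additive martingale of the GW process then keeps it above $A$ forever, with probability at least $1/2$. Hence the expected number of generations with size in $[1,A]$ is at most some $C_A$. Some $\ell\le AC_A+1$ therefore satisfies $\mathbb P(1\le|\mathbb G_\ell^*|\le A)\le1/A$. Applying the Chebyshev bound at this $\ell$ and letting $A\to\infty$ proves (6).

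Since $W=0$ on $\mathcal E$ and $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$, part (i) follows from (5) and (6). In (ii), the martingale $\sum(F_k-\mathbb E_{X_k}F_k)$ has second moment $o(\pi^{2n})$ by (4), and (5) applies to the conditional means.

For (iii), put $j=\lfloor n/2\rfloor$ and let $\epsilon_n\to0$ slowly. The event $\{W_j>\epsilon_n\}$ is determined by the blocks of cells in $\mathbb T_{j-1}$, and it differs from $\overline{\mathcal E}$ by an event of vanishing probability. These blocks contribute $O_{\mathbb P}(\pi^{j/2})$ to the sum.

Conditionally on this event, the other terms divided by $(\alpha_\theta\pi^nW_j)^{1/2}$ form a martingale difference array. The sum of its conditional variances tends in probability to $L(g)$, and the sum of its fourth moments tends to $0$. These two conditions imply convergence to $\mathcal N(0,L(g))$ (Hall and Heyde, 1980, Corollary 3.1). Finally, $M_n/(\alpha_\theta\pi^nW_j)\to1$. $\square$

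We now introduce statistics that do not use the types. Let $k\in\mathbb D_n$ and $x=X_k$. For a daughter $l$ of $k$, write $l^*$ for her sister and, if $\nu_l=1$, write $l'$ for her only daughter. Set
$$\bar X=\frac{X_l+X_{l^*}}2,\qquad\Delta_l=\frac{X_l-X_{l^*}}2,\qquad R_l=\mathbf 1_{\{\nu_l=1\}}\big(X_{l'}-g_1(X_l)\big).$$
Let $\langle\cdot\rangle$ denote the average over the two daughters $l$. Put $\varepsilon^\pm=(\varepsilon_2\pm\varepsilon_3)/2$, $\sigma_\pm^2=\mathbb E(\varepsilon^\pm)^2$, $\tilde h=h\circ g_1$ and $\kappa=2\bar p_0+\bar p_1$. In the double rows of the table, $i=0,1$.

| $j$ | $T_j$ | $g_j(x)=\mathbb E_xT_j$ | degree | order $r_j$ |
|---|---|---|---|---|
| 1 | $\bar X$ | $\mu+\bar b(x-\mu)$ | 1 | 0 |
| 2 | $(\bar X-g_1(x))^2$ | $\sigma_+^2$ | 0 | 0 |
| 3 | $\Delta_l^2$ | $h^2+\sigma_-^2$ | 2 | 0 |
| 4 | $\Delta_l^4$ | $h^4+6\sigma_-^2h^2+\mathbb E(\varepsilon^-)^4$ | 4 | 0 |
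| 5, 6 | $2\langle\Delta_l\mathbf 1_{\{\nu_l=i\}}\rangle$ | $\eta_ih$ | 1 | 1 |
| 7 | $\langle R_l\rangle$ | $\tau\tilde h+\lambda\beta h$ | 1 | 1 |
| 8 | $\langle R_l\rangle(\bar X-g_1(x))$ | $\tau\beta\sigma_+^2$ | 0 | 1 |
| 9 | $\langle R_l\Delta_l\rangle$ | $\lambda h\tilde h+\tau\beta(h^2+\sigma_-^2)$ | 2 | 1 |
| 10, 11 | $\langle\mathbf 1_{\{\nu_l=i\}}\rangle$ | $\bar p_i$ | 0 | 1 |
| 12, 13 | $\langle\mathbf 1_{\{\nu_l=i\}}(2-\nu_{l^*})\rangle$ | $\kappa\bar p_i+m\eta_i/4$ | 0 | 2 |
| 14 | $\langle\mathbf 1_{\{\nu_l=1\}}(2-\nu_{l'})\rangle$ | $\kappa\bar p_1-m\tau/2$ | 0 | 2 |

The third column follows by averaging over $s_l=\pm1$. One uses (3), the exchangeability of the noise, the mean $\kappa-sm/2$ of $2-\nu$ for a cell of sign $s$, and
$$\mathbb E_x[R_l\mid X_l,X_{l^*}]=(\tau+s_l\lambda)\big(\tilde h(x)+\beta s_lh(x)+\beta\varepsilon_l\big).$$
A statistic of order $r$ vanishes unless at least $r$ of the cells $l,l'$ are incomplete. This event has probability $O(q^r)$.

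Estimate $g_1$ by least squares over $\mathbb D_n$ and substitute the estimate in the other $T_j$. Then regress each $T_j$ on the polynomials in $X_k$ of the listed degree. Equivalently, if $\mathbf g$ is the vector of all coefficients, its estimator $\widehat{\mathbf g}$ solves $\sum_{\mathbb D_n}\psi_k(\widehat{\mathbf g})=0$. The components of $\psi_k$ are $(T_j-g_j(X_k))X_k^e$, with $e$ ranging from $0$ to the listed degree. Set
$$\widehat{\boldsymbol\Sigma}=M_n^{-1}\sum_{\mathbb D_n}\nabla\psi_k(\widehat{\mathbf g}),\qquad\widehat{\boldsymbol\Gamma}=M_n^{-1}\sum_{\mathbb D_n}\psi_k(\widehat{\mathbf g})\psi_k(\widehat{\mathbf g})^t .$$

A *contrast* is a smooth vector function $\Psi$ on $\{\mathbf g:g_1'<1,\ g_2>0\}$ with surjective differential, whose components $\Psi_e$ have orders $r(e)\in\{0,1,2\}$ in the following sense. The component $\Psi_e$ depends only on the $g_j$ with $r_j\le r(e)$, and it is multiplied by $t^{r(e)}$ when every $g_j$ is multiplied by $t^{r_j}$. The *index* of $\Psi$ and its Wald statistic are
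$$D(\Psi)=\sum_e\frac{|\Psi_e(\mathbf g)|}{q^{r(e)/2}},\qquad Y_n^2(\Psi)=M_n\Psi(\widehat{\mathbf g})^t\widehat{\mathbf V}^{-1}\Psi(\widehat{\mathbf g}),$$
where $\widehat{\mathbf V}=\nabla\Psi(\widehat{\mathbf g})\widehat{\boldsymbol\Sigma}^{-1}\widehat{\boldsymbol\Gamma}(\widehat{\boldsymbol\Sigma}^{-1})^t\nabla\Psi(\widehat{\mathbf g})^t$. Only the $T_j$ of order at most $\max_e r(e)$ are used, and $Y_n^2$ is set to $0$ when undefined. It is a function of $\mathcal U_n$.

**Theorem 3.2.** *Let $\Psi$ be a contrast with highest order $r$, and let $(\theta_n)$ lie in $\Theta_K$.*

*(i) Assume $q^r\pi^n\to\infty$. If $\Psi(\mathbf g)=0$, then $Y_n^2(\Psi)\to\chi^2(\dim\Psi)$ in law. If $\pi^nD(\Psi)^2\to\infty$, then $Y_n^2(\Psi)\to\infty$ in probability.*

*(ii) Without any assumption on $q$, if $\Psi$ vanishes under $\mathbf H_0$ and $\pi^nD(\Psi)^2\to\infty$, then $(\theta_n)$ is detectable against $\mathbf H_0$.*

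*Proof.* (i) Divide each $T_j$ and $g_j$ by $q^{r_j/2}$. This leaves $Y_n^2$ unchanged and makes $\|\Psi(\mathbf g)\|$ comparable to $D(\Psi)$. Up to powers of $1+|x|$, the rescaled $T_j$ have bounded second moments and fourth moments $O(q^{-r})=o(\pi^n)$. The same holds for their derivatives in the coefficients of $g_1$. Their conditional means and covariances are convergent polynomials in $x$, so Lemma 3.1 applies.

We claim that the limiting conditional covariance matrix of the $T_j$ is positive definite for every $x$. Let $E_i$ be the event that exactly $i$ of the cells $l,l'$ are incomplete. Since the noise has a density, the following families are linearly independent.

- On $E_0$, the constant and the statistics of order $0$. They span $1,\bar X,\bar X^2,\Delta_l^2,\Delta_l^4$.
- On $E_1$, the statistics of order $1$. If $(\nu_l,\nu_{l^*})=(0,2)$, only $T_5=\Delta_l$ and $T_{10}=1/2$ are nonzero. If $(\nu_l,\nu_{l^*})=(1,2)$, the other five are proportional to $\Delta_l$, $1$, $R_l$, $R_l(\bar X-g_1(x))$ and $R_l\Delta_l$.
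- On $E_2$, the statistics of order $2$. The configurations $(0,0)$, $(1,1)$ and $(1,2)$ isolate $T_{12}$, $T_{13}$ and $T_{14}$ respectively.

If $\lim q>0$, restrict an almost surely constant linear combination to $E_0$, $E_1$ and $E_2$ in turn. All its coefficients vanish. If $q\to0$, the covariances between orders $i<i'$ are $O(q^{(i'-i)/2})$ and disappear. The block of order $0$ does not involve $q$. The block of order $i\ge1$ tends to a positively weighted sum of second moment matrices over the configurations of $E_i$. The claim follows in both cases.

Consequently, for polynomials $u_j$ not all zero, the limiting conditional variance of $\sum u_j(x)T_j$ is a nonzero nonnegative polynomial. By positivity of $L$, the vector $M_n^{-1/2}\sum\psi_k(\mathbf g)$ has a Gaussian limit with positive definite covariance $\boldsymbol\Gamma$.

The average of $\nabla\psi_k(\mathbf g)$ tends to a block triangular matrix $\boldsymbol\Sigma$. Its diagonal blocks $-(L(x^{e+e'}))_{e,e'}$ are invertible. The first regression is ordinary least squares. Each later equation is linear in $g_j$ and at most quadratic in $g_1$. Hence
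$$M_n^{1/2}(\widehat{\mathbf g}-\mathbf g)=-\boldsymbol\Sigma^{-1}M_n^{-1/2}\sum_{\mathbb D_n}\psi_k(\mathbf g)+o_{\mathbb P}(1).$$
By Lemma 3.1(ii) and the moment bounds, $\widehat{\boldsymbol\Sigma}\to\boldsymbol\Sigma$ and $\widehat{\boldsymbol\Gamma}\to\boldsymbol\Gamma$. The delta method gives $M_n^{1/2}(\Psi(\widehat{\mathbf g})-\Psi(\mathbf g))\to\mathcal N(0,\mathbf V)$, with $\mathbf V=\lim\widehat{\mathbf V}$ positive definite. Both assertions follow, using Lemma 3.1(i) for the second.

(ii) For each $n$, let $r_n$ be the order that contributes most to $D(\Psi)$ under $\theta_n$, and keep only the components of that order. Homogeneity and $g_j=O(q^{r_j})$ give $|\Psi_e|\le Cq^{r(e)}$, so $q^{r_n}\pi^n\to\infty$.

Let $B_n$ count the cells of $\mathbb D_n$ with at least $r_n$ incomplete daughters. Under $(\theta_n)$, both $Y_n^2$ and $B_n$ tend to infinity, by (i) and Lemma 3.1. Reject when both exceed a threshold that diverges slowly enough.

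Under a null sequence, pass to a subsequence on which $r_n$ is constant and the null value of $q^{r_n}\pi^n$ either diverges or is bounded. In the first case $Y_n^2$ is tight, and in the second $B_n$ is tight. So the rejection probability tends to $0$. $\square$

### 3.3. Likelihood of a block

Let $\theta\in\Theta_K$ be Gaussian. We enlarge the model by adding $(u\zeta_k+v\xi_k)(1,-1)$ to the noise pair of each cell $k$. The $\zeta_k$ are fair signs and the $\xi_k$ are standard normal, all independent of each other and of the rest.

We vary the coordinates $(\gamma,\beta,u,v,\boldsymbol\eta/q,\lambda/q)$, keeping the other parameters and the normalizing number $q$ fixed. The first four coordinates stay bounded, the six probabilities stay above $q/(2K)$, and $p^{(i)}(1,1)$ stays above $1/(2K)$. This domain is convex and invariant under swapping the types.

List the two chains of a block in uniformly random order and erase the types. Call the result $\omega$. Let $\Lambda$ be its log-density given $X_k=x$, with respect to counting measure on shapes and Lebesgue measure on values. Let $|\omega|$ be the sum of the number of cells, of $|x|$ and of the absolute values along the chains. If $J$ is the number of incomplete cells in $\omega$, put $w_r=q^{(r-J)^+}$. Finally, let $\mathcal K_n(\theta,\theta')$ be the Kullback-Leibler divergence between the laws of $\mathcal U_n$.

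**Lemma 3.3.** *(i) $\Lambda$ is even in $(\gamma,\beta,\boldsymbol\eta)$ and even in $u$.*

*(ii) Its partial derivatives of orders $1$ to $4$ are bounded by $C|\omega|^8$. Those involving $\boldsymbol\eta/q$ or $\lambda/q$ are bounded by $Cw_1|\omega|^8$.*

*(iii) Let $\theta'\in\Theta_{K'}$ have the same $X_1$, with $q'\le Cq$ and log-density $\Lambda'$. If*
$$|\Lambda-\Lambda'|\le C|\omega|^8\big(D_0+D_1w_1/\sqrt q+D_2w_2/q\big),$$
*then $\mathcal K_n(\theta,\theta')\le C\pi^n(D_0+D_1+D_2)^2$.*

*(iv) If $\mathcal K_n(\theta_n,\theta_n')$ is bounded along a subsequence, no tests have rejection probability tending to $1$ under $(\theta_n)$ and to $0$ under $(\theta'_n)$.*

*Proof.* (i) Swapping the types does not change $\omega$, the noise is exchangeable, and the $\zeta_k$ are symmetric.

(ii) The density is a finite sum $\sum e^\varphi$ over the types and the signs $\zeta$. Each $\varphi$ is, up to a constant, a sum of logarithms of reproduction probabilities and of uniformly nondegenerate Gaussian densities. Its derivatives of orders $1$ to $4$ are bounded by $C|\omega|^2$. A derivative of $\log\sum e^\varphi$ is a sum of products of weighted averages, and each product involves at most four derivatives of $\varphi$. This gives the first bound.

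The second bound differs from the first only when $J=0$. The reproduction factors are then two probabilities $p^{(i)}(1,1)$. The derivatives of their logarithms in $\boldsymbol\eta/q$ and $\lambda/q$ are $O(q)$.

(iii) A chain stops at its first complete cell, if not earlier. Hence
$$\mathbb P(J\ge j)\le(j+1)\min(3q,1-1/K)^j .$$
The block has at most $J+2$ cells. Given its shape and types, each value has $L^{16}$ norm at most $C(1+|x|)$. Summing over $J$ gives, under either parameter,
$$\mathbb E_x\big[w_r^2|\omega|^{16}\big]\le Cq^r(1+|x|)^{16},\qquad r=0,1,2.$$
The divergence between the two block laws is at most
$$\int(e^\Lambda-e^{\Lambda'})(\Lambda-\Lambda')\le\int(e^\Lambda+e^{\Lambda'})(\Lambda-\Lambda')^2\le C(D_0+D_1+D_2)^2(1+|x|)^{16}.$$
Draw the randomly ordered blocks of the complete cells of $\mathbb T_{n-1}$, generation by generation. Each has conditional density $e^\Lambda$, and together they determine $\mathcal U_n$. The chain rule, the data processing inequality and (4) give the bound.

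(iv) For every observable event $A$, one has $\mathbb P_\theta(A)\log(1/\mathbb P_{\theta'}(A))\le\mathcal K_n+\log2$. Take for $A$ the event that the test rejects and $\mathbb G_n^*\ne\emptyset$, and use Lemma 3.1(i). $\square$

## 4. Asymmetry of the lineage

### 4.1. Asymmetry test

As functions of $\mathbf g$, let $\mu$ be the fixed point of $g_1$ and let $\kappa=2g_{10}+g_{11}$. Define
$$\Psi^{GW}=\big(-(2g_5+g_6)(\mu),\ -(2g_5+g_6)',\ 4(g_{12}-\kappa g_{10}),\ 4(g_{13}-\kappa g_{11}),\ 2(\kappa g_{11}-g_{14})\big)$$
and
$$D^{GW}=|m|\Big(\frac{\|\boldsymbol\eta\|}{q}+\frac{|\beta|+|\gamma|}{\sqrt q}\Big).$$

**Theorem 4.1.** *Let $(\theta_n)$ lie in $\Theta_K$, with $q^2\pi^n\to\infty$. Under $\mathbf H_0^{GW}$, one has $Y_n^2(\Psi^{GW})\to\chi^2(5)$ in law. If $\pi^n(D^{GW})^2\to\infty$, the statistic tends to infinity in probability. This last condition implies detectability whatever $q$.*

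*Proof.* By the table, $\Psi^{GW}=m(\gamma,\beta,\eta_0,\eta_1,\tau)$. The components have orders $1,1,2,2,2$. Varying $g_6(\mu),g_6',g_{12},g_{13},g_{14}$ shows that the differential is surjective. So $\Psi^{GW}$ is a contrast with index comparable to $D^{GW}$, and Theorem 3.2 applies. $\square$

### 4.2. Optimality

**Theorem 4.2.** *For every Gaussian $\theta\in\Theta_K$ there is a Gaussian $\theta'\in\Theta_{K'}$ satisfying $\mathbf H_0^{GW}$ such that, for all $n$,*
$$\mathcal K_n(\theta,\theta')\le C\pi^n(D^{GW})^2.$$
*Hence a Gaussian sequence is detectable against $\mathbf H_0^{GW}$ if and only if $\pi^n(D^{GW})^2\to\infty$. The criterion is the same in the Gaussian model.*

*Proof.* We may assume $q>0$. We first show that
$$\|\nabla_{\boldsymbol\eta/q}\Lambda\|\le C|\omega|^8\big((|\beta|+|\gamma|)w_1+w_2\|\boldsymbol\eta\|/q\big).\tag{7}$$
By Lemma 3.3(ii), it is enough to treat $\beta=\gamma=0$. Then $\Lambda$ is even in $\boldsymbol\eta$, so its gradient vanishes at $\boldsymbol\eta=0$. For $J\ge2$, the bound on second derivatives gives (7).

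For $J\le1$, the block has at most three cells. Since $\beta=\gamma=0$, the density depends on $\boldsymbol\eta$ only through the probability of the shape. This probability, divided by $q^J$, is an even polynomial in $\boldsymbol\eta/q$ that is bounded below. It is a sum of products of affine factors, of which $J$ have bounded slope and the others have slope $O(q)$. Its Hessian is therefore $O(q^{2-J})$, and (7) follows.

Let $c_0>0$ be small, depending on $K$. We choose $\theta'$ according to three cases.

- If $|m|\le c_0q$, replace $\eta_1$ by $\eta_1+m$.
- If $|m|>c_0q$ and $q\le c_0$, replace $\boldsymbol\eta$ by $0$.
- Otherwise, replace both reproduction laws by one fixed, positive, supercritical law.

In the first two cases $m'=0$ and $\theta'\in\Theta_{K'}$. The vector $\boldsymbol\eta/q$ moves by at most $C|m|/q$, along a segment of the domain on which its norm is at most $C\|\boldsymbol\eta\|/q$. Integrate (7) and apply Lemma 3.3(iii) with $D_0=0$, $D_1=|m|(|\beta|+|\gamma|)/\sqrt q$ and $D_2=|m|\|\boldsymbol\eta\|/q$.

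In the third case $D^{GW}$ and all reproduction probabilities are bounded below. Thus $|\Lambda-\Lambda'|\le C|\omega|$, and the lemma applies with $D_0=1$. The criterion follows from Theorem 4.1 and Lemma 3.3(iv). $\square$

## 5. Asymmetry of the characteristic

### 5.1. Asymmetry tests

Define
$$\Psi^f=\Big(\frac{g_3'(\mu)}2,\ g_5(\mu),\ g_6(\mu),\ g_7(\mu),\ g_9(\mu)-\frac{g_3(\mu)g_8}{g_2}\Big),\qquad\Psi^c=\Big(\Psi^f,\ \frac{g_3''}2,\ g_5',\ g_6',\ \frac{g_8}{g_2}\Big),$$
and
$$D^f=|\gamma|\Big(|\beta|+\frac{\|\boldsymbol\eta\|+|\gamma\lambda|}{\sqrt q}\Big),\qquad D^c=D^f+|\beta|\Big(|\beta|+\frac{\|\boldsymbol\eta\|}{\sqrt q}\Big).$$
In the Gaussian model we append the component $(3g_3(\mu)^2-g_4(\mu))/2$ to both contrasts. The symbol $\bullet$ stands for $f$ or $c$.

**Theorem 5.1.** *Let $(\theta_n)$ lie in $\Theta_K$, with $q\pi^n\to\infty$. Then $Y_n^2(\Psi^f)\to\chi^2(5)$ in law under $\mathbf H_0^f$, and $Y_n^2(\Psi^c)\to\chi^2(9)$ in law under $\mathbf H_0^c$. If $\pi^n(D^\bullet)^2\to\infty$, then $Y_n^2(\Psi^\bullet)\to\infty$ in probability. This last condition implies detectability against $\mathbf H_0^\bullet$ whatever $q$.*

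*In the Gaussian model the same holds with $6$ and $10$ degrees of freedom, and with $D^\bullet+\gamma^4$ in place of $D^\bullet$.*

*Proof.* Since $h(\mu)=\tilde h(\mu)=\gamma$, the table gives
$$\Psi^f=\big(\gamma\beta,\ \gamma\eta_0,\ \gamma\eta_1,\ \gamma(\tau+\lambda\beta),\ \lambda\gamma^2\big),\qquad\Psi^c=\big(\Psi^f,\ \beta^2,\ \beta\eta_0,\ \beta\eta_1,\ \beta\tau\big).$$
For Gaussian noise, the appended component equals $\gamma^4$. The components equal to $\gamma\beta$, $\beta^2$ and $\gamma^4$ have order $0$, and the others have order $1$.

Fix $g_1$ and use Taylor coefficients at $\mu$ as coordinates. The Jacobian with respect to
$$g_3'(\mu),\ g_5(\mu),\ g_6(\mu),\ g_7(\mu),\ g_9(\mu),\ g_3'',\ g_5',\ g_6',\ g_8,\ g_4(\mu)$$
is triangular with nonzero diagonal, so the differentials are surjective. As $|\lambda|\le q$, one has $|\gamma\lambda\beta|/\sqrt q\le|\gamma\beta|$. The indices are therefore comparable to $D^f$ and $D^c$, with $\gamma^4$ added in the Gaussian model. Theorem 3.2 concludes. $\square$

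### 5.2. Optimality

The next result shows that no other feature of the tree, however long its range, improves these rates.

**Theorem 5.2.** *For every Gaussian $\theta\in\Theta_K$ there are $\theta',\theta''\in\Theta_{K'}$ satisfying $\mathbf H_0^\bullet$, with $\theta''$ Gaussian, such that for all $n$*
$$\mathcal K_n(\theta,\theta')\le C\pi^n(D^\bullet)^2,\qquad\mathcal K_n(\theta,\theta'')\le C\pi^n(D^\bullet+\gamma^4)^2 .$$
*Hence a Gaussian sequence is detectable against $\mathbf H_0^\bullet$ if and only if $\pi^n(D^\bullet)^2\to\infty$. It is detectable in the Gaussian model if and only if $\pi^n(D^\bullet+\gamma^4)^2\to\infty$.*

*Proof.* We begin with $\mathbf H_0^f$. The idea is to transfer the asymmetry into the noise. In the coordinates $(\gamma,u,v)$, the parameter $\theta$ is $(\gamma,0,0)$. Let $\theta'$ be $(0,\gamma,0)$ and $\theta''$ be $(0,0,\gamma)$, with all other coordinates unchanged. Both satisfy $\mathbf H_0^f$, and $\theta''$ is Gaussian.

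For fixed $\omega$, write $H(\gamma,\beta,\boldsymbol\eta,\lambda)=\Lambda-\Lambda'$. Three identities hold:
$$H(0,\beta,\boldsymbol\eta,\lambda)=0,\qquad H(-\gamma,0,0,\lambda)=H(\gamma,0,0,\lambda),\qquad H(\gamma,0,0,0)=0.\tag{8}$$
The first is immediate, and the second is Lemma 3.3(i).

For the third, $\boldsymbol\eta=0$ and $\lambda=0$ mean that $p^{(0)}=p^{(1)}$ and $p^{(i)}(1,0)=p^{(i)}(0,1)$. Given the shape, the sign of the first listed sister and the signs of all only daughters are then independent and fair. The second sister has the opposite sign. As $\beta=0$, the signs enter (3) only through the terms $\gamma s_l$. These have the same joint law as the terms $\gamma\zeta_ks_l$ added to the noise under $\theta'$.

We now use Lemma 3.3(ii). The first identity in (8) and the bounds on mixed second derivatives give
$$|H(\gamma,\beta,\boldsymbol\eta,\lambda)-H(\gamma,0,0,\lambda)|\le C|\omega|^8|\gamma|\big(|\beta|+w_1\|\boldsymbol\eta\|/q\big).$$
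By the first two identities, the derivative of $H(\gamma,0,0,\lambda)$ in $\lambda/q$ is even in $\gamma$ and vanishes at $\gamma=0$. It is therefore bounded by $Cw_1|\omega|^8\gamma^2$. Integrating from $\lambda=0$ and using the third identity,
$$|H(\gamma,0,0,\lambda)|\le C|\omega|^8w_1\gamma^2|\lambda|/q .$$
These segments stay in the domain. Indeed, setting $\boldsymbol\eta=0$ averages the GW law with its swapped version, and then setting $\lambda=0$ averages $p^{(i)}(1,0)$ with $p^{(i)}(0,1)$. Lemma 3.3(iii) gives the bound for $\theta'$.

Given the shape and the types, the densities under $\theta'$ and $\theta''$ are averages of the same Gaussian density over translations. The translations are by the $\gamma\zeta_k$ in one case and by the $\gamma\xi_k$ in the other. Since $\zeta_k$ and $\xi_k$ have the same first three moments, the derivatives in $\gamma$ at $0$ agree up to order $3$. This remains true after summing over types and taking logarithms. Taylor's formula yields $|\Lambda'-\Lambda''|\le C|\omega|^8\gamma^4$, and the bound for $\theta''$ follows.

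For $\mathbf H_0^c$, modify $\theta'$ and $\theta''$ further by setting $\beta=0$. When the coordinate $\gamma$ is zero, $\Lambda$ is even in $(\beta,\boldsymbol\eta)$, so $\partial_\beta\Lambda$ vanishes at $(\beta,\boldsymbol\eta)=0$. The log-density thus changes by at most
$$C|\omega|^8|\beta|\big(|\beta|+w_1\|\boldsymbol\eta\|/q\big).$$
In Lemma 3.3(iii), this adds $D^c-D^f$ to the previous bounds. The criteria follow from Theorem 5.1 and Lemma 3.3(iv). $\square$

For a fixed parameter we obtain an exact statement that does not require Gaussian noise.

**Corollary 5.3.** *Let $\theta\in\Theta_K$ have $(a,b)\ne(c,d)$. Its unlabelled tree has the same law as that of some parameter satisfying $\mathbf H_0^c$ if and only if*
$$b=d,\qquad p^{(0)}=p^{(1)},\qquad p^{(0)}(1,0)=p^{(0)}(0,1).$$
*In every other case $\theta$ is detectable against $\mathbf H_0^c$.*

*Proof.* The conditions say that $\beta=0$, $\boldsymbol\eta=0$ and $\lambda=0$. If they hold, the argument for the third identity in (8) gives the required parameter, since it uses only the exchangeability of the noise. If they fail, then $D^c>0$ and Theorem 5.1 applies. $\square$

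## 6. Application to particular lineages

Put $N=\pi^n$ and work in the Gaussian model. When $b=d$, one has $\gamma=(a-c)/2$, and Theorem 5.2 gives (2).

**A fixed observation process.** With known types, the Wald tests of de Saporta et al. (2012) work at the scale $N^{-1/2}$. Without types, and for $b=d$, the threshold for $|a-c|$ is as follows.

| Lineage | Gaussian null | Unspecified null noise |
|---|---|---|
| $\boldsymbol\eta\ne0$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $\boldsymbol\eta=0$, $\lambda\ne0$ | $N^{-1/4}$ | $N^{-1/4}$ |
| $\boldsymbol\eta=0$, $\lambda=0$, including the complete tree | $N^{-1/8}$ | not identifiable |

The middle regime requires reproduction to depend on the mother's type, so it does not occur in the lineages of Delmas and Marsalle (2010). The two lineages simulated by de Saporta et al. (2012) lie in the extreme regimes. Their null lineage has $\boldsymbol\eta=0$ and $\lambda=0$, while their alternative has $\eta_0=-0.11$.

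**Few missing cells.** Suppose $q\to0$ with $\|\boldsymbol\eta\|$ of order $q$, so that the rare losses favour one type. The threshold (2) is then $\min\{(qN)^{-1/2},N^{-1/8}\}$. The number of missing daughters of observed cells has order $qN$, and they are as informative, in order of magnitude, as the same number of labelled divisions. They improve on the complete tree as soon as $qN\gg N^{1/4}$.

**Two weak asymmetries.** Keep $q$ bounded below, and take $\beta=\lambda=0$, $\boldsymbol\eta=(N^{-1/3},0,0)$ and $\gamma=N^{-1/7}$. If $\gamma$ were $0$, the lineage asymmetry would be undetectable, since $D^{GW}$ would have order $N^{-2/3}$. If $\boldsymbol\eta$ were $0$, the asymmetry of the characteristic would be undetectable, since $\gamma^4=N^{-4/7}$. When both are present, $D^{GW}$, $D^f$ and $D^c$ have order $N^{-10/21}\gg N^{-1/2}$, and all three tests reject with probability tending to one.

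**Escherichia coli.** The reproduction probabilities estimated from 22394 cells by de Saporta et al. (2014, Table 3) give $\boldsymbol\eta\approx(-0.0003,-0.0010,-0.0008)$ and $\lambda\approx-0.010$. The difference they report between the two reproduction laws is thus carried mainly by $\lambda$, which reveals $\gamma$ only at second order. Our results are asymptotic, but these small values suggest that the missing cells could not have replaced the recording of poles in that experiment.
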